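# On the Gain from Partial Information Sharing in Decentralized Neyman-Pearson Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—Each of $n$ sensors sends one bit to a fusion center, after hearing the bits of some earlier sensors. For conditionally i.i.d. observations, such sharing is known not to improve the Neyman-Pearson error exponent under standard moment conditions. We determine how much it does help. We assume that the log-likelihood ratio has no atoms and a finite sixth moment, and that the best quantizer threshold is a unique, smooth, nondegenerate optimum, as it is for a Gaussian shift. For every transitive pattern of sharing, we find the optimal missed detection probability up to a constant factor. Sharing divides it by $\exp(\kappa\sum_i 1/u_i)$, where $u_i$ is the number of messages that sensor $i$ has not heard and $\kappa$ is an explicit positive constant. Thus a two-stage daisy chain gains a bounded factor, full sharing gains a factor of order $n^\kappa$, and no acyclic architecture gains more. An example shows that the formula can fail without transitivity.

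## I. INTRODUCTION

We consider a sensor network in which some messages are heard by other sensors as well as by the fusion center, and ask by what factor this sharing can reduce the probability of a missed detection. Error exponents do not answer the question, because they are the same for all of these architectures. We work at the level of constant factors. There the architectures separate, and a large class of them can be ranked by a single number.

### A. Background and Related Literature

Decentralized detection originates in [1], and the optimal error exponent of the star architecture was found in [2]. Shalaby and Papamarcou [3] showed that certain forms of feedback leave this exponent unchanged. Kreidl, Tsitsiklis, and Zoumpoulis [4] proved the same for the daisy chain, in which the second half of the sensors hears the first half. They remarked that sharing should generically help for finite $n$, without quantifying the advantage.

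Tay [5] extended the negative result to several other architectures, including the one in which each sensor hears all of its predecessors. Hayashi [6] proved a related result for channel discrimination. Kazemi, Pensia, and Jog [7] showed that sequential interaction changes the sample complexity by at most a constant factor. None of these results determines the ratio of the error probabilities with and without sharing.

For centralized testing, the missed detection probability is known up to a constant factor from the work of Strassen [8], and it carries the prefactor $n^{-1/2}$. Huang and Wang [9] obtain this precision for a fixed network that exchanges real-valued beliefs.

The source of our gain is the timid/bold idea of Wagner, Shende, and Altuğ [10] in channel coding (see also [11]): reduce the variance of the log-likelihood ratio when ahead, and increase it when behind. In [10], one switches between choices with the same optimal mean, and gains a term of order $\sqrt n$. Here the optimum is unique, so every change of variance costs some mean. Our one-step estimates use Lindeberg's method, in the form applied to martingales by Bolthausen [12].

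### B. Overview

Call an architecture *transitive* if a sensor that hears sensor $j$ also hears everything that $j$ heard. This is the partial nestedness of team theory [13], and it holds for the star, the daisy chain, and full sharing. Under the regularity conditions of Assumption II.1, we prove that every transitive architecture has optimal missed detection probability $\beta$ satisfying
$$
\log\beta=-nD_*-\sigma_*\sqrt n\,\Phi^{-1}(\alpha)-\tfrac12\log n-\kappa\sum_{i=1}^n\frac1{u_i}+O(1).
$$
Here $\alpha$ is the false alarm level, and the positive constants $D_*,\sigma_*,\kappa$ depend only on the observation model. For the daisy chain the sum is $3/2$. For these models, the bound $e^{o(n)}$ of [4] on the gain therefore improves to a constant. The improvement does not extend to all sharing, since the sum can be as large as $\log n$.

The main difficulty is that different sensors may hold incomparable information, so dynamic programming does not apply. We compare a strategy with full sharing, and charge each sensor for its error in predicting the messages it has not heard. Bounding this error requires a different ordering of the network for each sensor. We pass between orderings by means of a discount factor that does not depend on the order.

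Section II gives the model, and Section III states and proves the theorem. Section IV treats particular architectures and the role of transitivity.

## II. PROBLEM FORMULATION

### A. Probabilistic Assumptions

Under hypothesis $H_j$, $j=0,1$, the observations $X_1,\dots,X_n$ are i.i.d. with law $\mathcal P_j$. The two laws are mutually absolutely continuous, and $L=\log(d\mathcal P_0/d\mathcal P_1)$. We write $\mathbf P_j,\mathbf E_j$ for probability and expectation under $H_j$, and $\Phi,\varphi$ for the standard normal distribution function and density.

Suppose that $L$ has no atoms. The *threshold rule* with parameter $p\in[0,1]$ sends $1$ when $L>\zeta$, where $\mathbf P_0(L>\zeta)=p$. Let $q=q(p)=\mathbf P_1(L>\zeta)$. The log-likelihood ratio $Z_p$ of the resulting bit takes the values
$$
\ell_1=\log\frac pq,\qquad \ell_0=\log\frac{1-p}{1-q},
$$
with $Z_0=Z_1=0$. Let $D(p)$ and $\sigma(p)$ be its mean and standard deviation under $H_0$.

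**Assumption II.1.** *(a) $L$ has no atoms, and $\mathbf E_0[L^6]<\infty$. (b) $D$ has a unique maximizer $p_*$, the function $q$ is three times continuously differentiable near $p_*$, and $D''(p_*)<0$.*

Part (a) implies
$$
\sup_p \mathbf E_0[Z_p^6]<\infty. \tag{1}
$$
Indeed, let an event $A$ have probabilities $p,q$ under $H_0,H_1$. If $p\le q$, then $p\log^6(p/q)\le p\log^6 p$, which is bounded. If $p>q$, Jensen's inequality gives $\log(p/q)\le\mathbf E_0[L\mid A]$, and hence $p\log^6(p/q)\le\mathbf E_0[L^6]$. By (1), $D$ is continuous on $[0,1]$ and vanishes at the endpoints, so $0<p_*<1$.

Put $D_*=D(p_*)$, $\sigma_*=\sigma(p_*)$, and
$$
\kappa=\frac{\sigma'(p_*)^2}{2|D''(p_*)|}.
$$

**Lemma II.2.** *Under Assumption II.1, $\kappa>0$. With $\delta=\ell_1-\ell_0$ evaluated at $p_*$,*
$$
\kappa=\frac{\big((\delta/2)\coth(\delta/2)-1\big)^2}{2p_*(1-p_*)|D''(p_*)|}.
$$

*Proof:* We have $\sigma=\delta\sqrt{p(1-p)}$, and
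$$
D'=\delta-\frac{q'(p)\,(p-q)}{q(1-q)},\qquad \delta'=\frac1{p(1-p)}-\frac{q'(p)}{q(1-q)}. \tag{2}
$$
Use $D'(p_*)=0$ to eliminate $q'$. Since $p(1-p)/(p-q)=(1-e^{-\delta})^{-1}-p$, we obtain at $p_*$
$$
\sqrt{p(1-p)}\,\sigma'=\Big(\frac12-p\Big)\delta+1-\frac{\delta p(1-p)}{p-q}=1-\frac\delta2\coth\frac\delta2 .
$$
This is negative, because $\delta>0$. ■

Assumption II.1 holds in the following two shift models, for every shift $\theta>0$.

*Gaussian noise.* Let $\mathcal P_0=N(\theta,1)$ and $\mathcal P_1=N(0,1)$. Only uniqueness and nondegeneracy need checking. Since $q'=e^{-\zeta}$, Eq. (2) becomes
$$
D'=\delta\Big(1-\int_0^1e^{w\ell_1+(1-w)\ell_0-\zeta}\,dw\Big).
$$
Both $d\ell_1/d\zeta$ and $d\ell_0/d\zeta$ are difference quotients of $\psi=\varphi/(1-\Phi)$. They are less than one, because $1-\psi'(x)$ is the variance of a standard normal conditioned to exceed $x$. The integral thus has a negative derivative in $\zeta$. Hence $D'$ has a single zero, at which $D''<0$.

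*Logistic noise.* For a shift of the standard logistic law, $L$ is bounded and $\delta=\theta$ at every threshold. The function $D(p)=\theta p+\log(1-p+pe^{-\theta})$ is strictly concave, with $D''(p_*)=-\theta^2$. Writing $\nu=\coth(\theta/2)-2/\theta$, we find
$$
p_*=\frac{1+\nu}2,\qquad \kappa=\frac{\nu^2}{2(1-\nu^2)}.
$$
Thus every value of $\kappa$ in $(0,\infty)$ occurs.

### B. Sharing Architectures

An *architecture* $\mathcal N$ is a collection of sets $N_i\subseteq\{1,\dots,i-1\}$. A *strategy* consists of measurable rules that produce the messages
$$
Y_i=\gamma_i\big(X_i,(Y_j)_{j\in N_i}\big)\in\{0,1\}.
$$
The fusion center decides $Y_0=\gamma_0(Y_1,\dots,Y_n)$. Let $\beta(\mathcal N,\alpha)$ be the infimum of $\mathbf P_1(Y_0=0)$ over strategies and fusion rules with $\mathbf P_0(Y_0=1)\le\alpha$.

The architecture is *transitive* if $j\in N_i$ implies $N_j\subseteq N_i$. Its *sharing index* is
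$$
I(\mathcal N)=\sum_{i=1}^n\frac1{u_i},\qquad u_i=n-|N_i|.
$$
Since $n-i+1\le u_i\le n$, we have $1\le I(\mathcal N)\le1+\log n$.

Let $S$ be the log-likelihood ratio of $(Y_1,\dots,Y_n)$, for $H_0$ against $H_1$. For any strategy and any real $\tau$,
$$
\max_{\gamma_0}\big[\mathbf P_0(Y_0=0)-e^\tau\mathbf P_1(Y_0=0)\big]=\mathbf E_0\big[(1-e^{\tau-S})^+\big]. \tag{3}
$$
We call this the *value* of the strategy, and denote its supremum over strategies by $W(\tau)$.

### C. Threshold Strategies

In a *threshold strategy*, sensor $i$ uses a threshold rule whose parameter $p_i$ depends on the messages it hears. The following is a form of the standard optimality of likelihood ratio quantizers [14].

**Lemma II.3.** *In a transitive architecture, $W(\tau)$ is the supremum of the values of threshold strategies.*

*Proof:* Consider a rule that sends $1$ with probabilities $p,\tilde q$ under $H_0,H_1$. After complementing its output if necessary, $\tilde q\le p$. The Neyman-Pearson lemma gives $\tilde q\ge q(p)$. The output can therefore be simulated, under both hypotheses, by a random choice between the threshold bit and an independent Bernoulli($p$) bit.

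Let the sensors transmit the threshold bits, and let a common random seed drive all simulations. By transitivity, each sensor can reconstruct the simulated messages that it needs. So can the fusion center. The bracket in (3) is an average over the seed, and some fixed seed does at least as well. ■

For a threshold rule, define
$$
\xi=\frac{Z_p-D_*}{\sigma_*},\qquad a=\frac{|D''(p_*)|}{\sigma'(p_*)}(p-p_*),\qquad \lambda=\frac\kappa{\sigma_*}.
$$
The *control* $a$ ranges over a compact interval with $0$ in its interior. Write $\mathbf E_0\xi=-d$ and $\mathbf E_0\xi^2=1+v$. Assumption II.1 and (1) give constants $c>0$ and $\mu$ such that, throughout this interval,
$$
\begin{gathered}
d=\lambda a^2+O(|a|^3),\qquad d\ge ca^2,\qquad v=4\lambda a+O(a^2),\\
\mathbf E_0\xi^3=\mu+O(|a|),\qquad \mathbf E_0\xi^6=O(1).
\end{gathered}\tag{4}
$$
We write $a_i,\xi_i$ for the quantities of sensor $i$, so that $S=nD_*+\sigma_*\sum_i\xi_i$.

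An ordering of sensors is *compatible* if each sensor comes after all those it hears. In any compatible ordering, $a_i$ is determined by the earlier messages. Given these messages, $\xi_i$ has the law associated with the control $a_i$.

## III. THE GAIN FROM SHARING

Our main result shows that, up to a constant factor, the performance of a transitive architecture depends only on its size and its sharing index.

**Theorem III.1.** *Let Assumption II.1 hold, and let $\alpha\in(0,1)$. There are constants $C$ and $n_0$, depending only on $\mathcal P_0,\mathcal P_1,\alpha$, such that every transitive architecture with $n\ge n_0$ sensors satisfies*
$$
\Big|\log\beta(\mathcal N,\alpha)+nD_*+\sigma_*\sqrt n\,\Phi^{-1}(\alpha)+\tfrac12\log n+\kappa I(\mathcal N)\Big|\le C.
$$

We deduce it from the following estimate.

**Proposition III.2.** *Under Assumption II.1, uniformly over $\tau$ and over transitive architectures,*
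$$
W(\tau)=\Phi\Big(\frac{nD_*+\kappa I(\mathcal N)-\tau}{\sigma_*\sqrt n}\Big)+O(n^{-1/2}).
$$

*Proof of Theorem III.1:* Let $\tau_0=nD_*+\kappa I(\mathcal N)+\sigma_*\sqrt n\,\Phi^{-1}(\alpha)$. For a large constant $A$ and all large $n$, the proposition gives
$$
W(\tau_0+A)\le1-\alpha-n^{-1/2},\qquad W(\tau_0-A)\ge1-\alpha+n^{-1/2}.
$$
By (3), $1-\alpha-e^\tau\beta\le W(\tau)$ for all $\tau$. Hence $\beta\ge e^{-\tau_0-A}n^{-1/2}$.

Now let $\tau=\tau_0-A$, and take a strategy with value $w\ge W(\tau)-n^{-1/2}$. Declare $H_0$ when $S\ge\tau$. This is admissible, since $\mathbf P_0(S\ge\tau)\ge w\ge1-\alpha$. The missed detection probability is $e^{-\tau}\mathbf E_0[e^{\tau-S};S\ge\tau]$. Comparing the values of this strategy at $\tau-1$ and $\tau$ gives
$$
(1-e^{-1})\,\mathbf E_0[e^{\tau-S};S\ge\tau]\le W(\tau-1)-w=O(n^{-1/2}),
$$
which is the matching upper bound. ■

The remainder of this section proves Proposition III.2. Expectations are under $H_0$, and strategies are threshold strategies. We use a large integer $m$, depending only on the observation model. Constants $C$, and those implicit in $O(\cdot)$, depend only on the model. They are independent of $m$ until the last step of the proof.

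### A. One-Step Estimates

For $t\ge m$ and $y\in\mathbb R$, let $z=y/\sqrt t$ and
$$
\Phi_t(y)=\Phi(z),\qquad k_t(y)=\frac{\varphi(z)}{\sqrt t},\qquad G_t(y)=\frac{t^{-3/4}}{1+z^2},\qquad \epsilon_t=\sqrt{\frac{\log t}t}.
$$
Primes denote derivatives in $y$. The heavy-tailed function $G_t$ will absorb remainders. For each fixed $j$, and $m$ large,
$$
(1+|z|)^jk_t=O(t^{1/4}G_t),\qquad\text{and}\qquad (1+z^2)k_t\le G_t\ \text{ if } z^2>\log t. \tag{5}
$$
Call $y$ *central* at time $t$ if $k_t(y)>G_t(y)$. By (5), a central $y$ satisfies $|y|/t\le\epsilon_t$. Also, for all $y$,
$$
|k_t^{(l)}|\le C\epsilon_t^l(k_t+G_t),\qquad l=0,1,2. \tag{6}
$$

For a control $a$ and a real number $b$, define
$$
\rho(a,b)=d+\tfrac12vb+\lambda b^2=\lambda(a+b)^2+O(|a|^3+|b|^3). \tag{7}
$$
Let $\omega(w)=\lambda w^2/(1+C_0|w|)$, which increases with $|w|$. If $C_0$ is large enough, then
$$
\rho(a,b)\ge\omega(a+b)-C|b|^3,\qquad a^2\le C\big(\omega(a+b)+b^2\big). \tag{8}
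$$
The first inequality follows from (7) when $|a+b|$ is below a small constant. When $|a+b|$ exceeds that constant and $|b|$ is sufficiently small, $\rho$ is bounded away from zero because $d\ge ca^2$, so a large $C_0$ suffices. For the remaining $b$, both $\rho$ and $\omega$ are $O(|b|^3)$. The second inequality follows because $a$ is bounded.

For a family of functions $f_t$, put $\Delta f_t(y)=\mathbf E f_{t-1}(y+\xi)-f_t(y)$, where $\xi$ has control $a$. We use the families
$$
F_t=\Phi_t+\Big(\lambda+\frac\mu6\Big)(t-m)k_t''+\lambda k_t\sum_{l=m+1}^t\frac1l
$$
and, for $t\ge r\ge m$,
$$
\Gamma_t^r=G_t+B_tk_t,\qquad B_t=C_1\sum_{l=r+1}^tl^{-5/4}\le4C_1r^{-1/4}.
$$
Errors will be measured against $e_t=t^{-1/4}a^2k_t+G_t/t$.

**Lemma III.3.** *For a suitable $C_1$, all large $m$, and $t>r\ge m$, uniformly in $y$ and $a$,*
$$
\Delta k_t^{(l)}=O(t^{-l/2-1/5}e_t),\qquad l=0,1,2, \tag{9}
$$
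$$
\Delta F_t=-\rho(a,y/t)\,k_t+O(t^{-1/8}e_t), \tag{10}
$$
$$
\Delta\Gamma_t^r\le-d\,G_t'+Ct^{-9/20}a^2B_tk_t-\frac{G_t}{9t}. \tag{11}
$$

*Proof:* For $j\ge1$, $|\Phi_t^{(j)}|=O(t^{-j/2}/(1+z^2))$. Shifts of the argument are controlled by
$$
\frac1{1+(z+h)^2}\le\frac{2(1+h^2)}{1+z^2}.
$$
Let $f_t=\Phi_t^{(j)}$, with $j\ge0$. Expand $f_{t-1}(y+\xi)$ to third order in $\xi$, and bound the remainder using the sixth moment. Since $\partial_tf_t=f_t''/2$, Eq. (4) gives
$$
\Delta f_t=-d\,f_t'+\frac v2f_t''+\Big(\frac\mu6+O(|a|)\Big)f_t'''+O(t^{-5/4-j/2}G_t). \tag{12}
$$
For each fixed $j$, we also have
$$
(1+|z|)^j\big(a^2t^{-1/2}+|a|t^{-1}+t^{-3/2}\big)k_t=O(t^{-1/5}e_t). \tag{13}
$$
To see this, note that the middle term is at most the sum of the other two, and that the last is covered by (5). The first is $O(t^{-9/20}a^2k_t)$ for $|z|\le\log t$, and $O(t^{-2}G_t)$ otherwise.

Equations (12) and (13) give (9). They also give
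$$
\Delta\Phi_t=-d\,k_t+\tfrac v2k_t'+\tfrac\mu6k_t''+O(t^{-1/5}e_t).
$$
Applying (9) to the other two terms of $F_t$, we get
$$
\Delta F_t=-d\,k_t+\tfrac v2k_t'-\lambda\big(k_t''+k_t/t\big)+O(t^{-1/8}e_t).
$$
This is (10), because $k_t'=-(y/t)k_t$ and $k_t''+k_t/t=(y/t)^2k_t$.

Next, $\partial_tG_t=G_t/(4t)-G_t/(t+y^2)$ and $|G_t''|\le6G_t/(t+y^2)$. A second-order expansion yields
$$
\Delta G_t\le-d\,G_t'-\frac{G_t}{4t}+\frac{CG_t}{t(1+z^2)}+Ct^{-3/2}G_t\le-d\,G_t'-\frac{G_t}{8t}+C_1t^{-5/4}k_t .
$$
For the last step, the third term is at most $G_t/(16t)$ outside a bounded range of $z$, and $C_1$ is chosen to cover that range. Finally,
$$
\Delta\Gamma_t^r=\Delta G_t-C_1t^{-5/4}k_t+B_{t-1}\Delta k_t,
$$
so (11) follows from (9). ■

### B. Comparison with Full Sharing

Fix a starting point $x\in\mathbb R$, and let
$$
M=m+n,\qquad r_i=M-i+1,\qquad T_i=x+\sum_{j<i}\xi_j .
$$
Equations (7) and (10) suggest that sensor $i$ should use the control $-T_i/r_i$. In general it does not know $T_i$. We define its *regret* by
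$$
R_i=\mathbf E\big[k_{r_i}(T_i)\,\omega(a_i+T_i/r_i);\ T_i\text{ central at time }r_i\big].
$$
Let $J=\Phi_M(x)+\lambda k_M(x)\sum_i1/r_i$.

**Lemma III.4.** *Every threshold strategy satisfies*
$$
\mathbf E\,\Phi_m(T_{n+1})\le J-\sum_i(1-r_i^{-1/4})R_i+CM^{-1/2}. \tag{14}
$$
*If $|a_i|\le\epsilon_{r_i}$ for all $i$, then also*
$$
\mathbf E\,(\Phi_m-G_m)(T_{n+1})\ge J-\lambda\sum_i\mathbf E\big[k_{r_i}(T_i)(a_i+T_i/r_i)^2\big]-CM^{-1/2}. \tag{15}
$$

*Proof:* Let $F_t^\pm=F_t\pm\Gamma_t^m$. Then $F_m^\pm=\Phi_m\pm G_m$ and $F_M^\pm(x)=J+O(M^{-1/2})$. Write $b=y/t$ and $\omega=\omega(a+b)$. By (5), (8), (10), and (11),
$$
\Delta F_t^+\le-(1-Ct^{-3/8})k_t\omega-d\,G_t'-\frac{G_t}{10t}. \tag{16}
$$
The term $-d\,G_t'$ can be positive only for $y>0$. There it is at most $C_2(\omega+b^2)|G_t'|$, where
$$
|G_t'|\le\min\{G_t/\sqrt t,\ 2G_t/y\}.
$$

Suppose that $y>0$ and $F_t^+(y)<1$. If $z\ge1$, then
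$$
G_t\le1-\Phi(z)+Ct|k_t''|\le k_t\big(\sqrt t/z+Cz^2\big).
$$
This forces $z\le\log t$, and gives $|G_t'|\le k_t(2/z^2+Cz/\sqrt t)$. Thus $C_2|G_t'|\le k_t/2$ once $z$ exceeds a constant. For smaller positive $z$, the same bound holds because $|G_t'|=O(t^{-3/4}k_t)$. In both cases, $b^2|G_t'|=o(G_t/t)$. By (16), we conclude that $\Delta F_t^+\le0$ wherever $F_t^+<1$.

If $y$ is central, then $F_t^+-\Phi_t=O(k_t\log t)$, whereas $1-\Phi_t$ is at least a constant times $k_t\sqrt{t/\log t}$. Hence $F_t^+<1$. Moreover, $|G_t'|\le k_t/\sqrt t$, so (16) gives
$$
\Delta F_t^+\le-(1-t^{-1/4})k_t\omega .
$$
It follows that $\min\{1,F^+_{r_i}(T_i)\}$ is a supermartingale whose expectation drops by at least $(1-r_i^{-1/4})R_i$ at step $i$. Its final value is at least $\Phi_m(T_{n+1})$. This proves (14).

If $|a|\le\epsilon_t$, then $e_t=O(G_t\log t/t)$. The quantities $d|G_t'|$ and $(|a|^3+|b|^3)k_t$ are both $o(G_t/t)$. Equations (7), (10), and (11) now give $\Delta F_t^-\ge-\lambda(a+b)^2k_t$. Summing proves (15). ■

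### C. Changing the Order of the Sensors

Fix a sensor $i$, and put $r=r_i$ and $\eta=r^{-1/4}M^{-1/2}$. List sensors $1,\dots,i-1$ in any compatible order, and assign them the *times* $M,M-1,\dots,r+1$. Let $a_{(t)}$ be the control of the sensor with time $t$. Let $V_t$ be $x$ plus the increments of the sensors with times greater than $t$. Thus $V_M=x$ and $V_r=T_i$.

Given deterministic weights $c_t\in[t^{-1/4},r^{-1/4}]$, define the *discount* and the *loss* by
$$
\pi_t=\prod_{l>t}\big(1-c_la_{(l)}^2\big),\qquad \Lambda=\sum_{t>r}\mathbf E\big[\pi_tc_ta_{(t)}^2k_t(V_t)\big].
$$
For large $m$, each factor of $\pi_t$ lies in $[1/2,1]$. In the next lemma, functions with subscript $t$ are evaluated at $V_t$.

**Lemma III.5.** *For $r\le s\le M$,*
$$
\mathbf E[\pi_sG_s]+\sum_{t>r}\mathbf E\big[\pi_t(1/t+c_ta_{(t)}^2)G_t\big]\le C\eta, \tag{17}
$$
$$
-C\eta\le k_M(x)-\mathbf E[\pi_sk_s]\le\tfrac32\Lambda+C\eta, \tag{18}
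$$
$$
k_M(x)-\mathbf E[\pi_rk_r]\ge\tfrac12\Lambda-C\eta. \tag{19}
$$
*If $\chi\in[-1,1]$ is a function of the messages with times greater than $s$, then*
$$
\big|\mathbf E\big[\chi\,(\pi_rk_r^{(l)}-\pi_sk_s^{(l)})\big]\big|\le C\epsilon_r^l(\Lambda+\eta),\qquad l=0,1,2. \tag{20}
$$

*Proof:* Write $a=a_{(t)}$. Given the earlier messages, the expected change from $\pi_tf_t$ to $\pi_{t-1}f_{t-1}$ is
$$
\pi_t\big[-c_ta^2f_t+(1-c_ta^2)\Delta f_t\big]. \tag{21}
$$
By (11), $\Delta\Gamma_t^r\le\frac12c_ta^2\Gamma_t^r-G_t/(9t)$. For $f=\Gamma^r$, the bracket in (21) is therefore at most $-\frac12c_ta^2G_t-G_t/(18t)$. Since $\Gamma_M^r\le C\eta$ and $\Gamma_t^r\ge G_t$, summing gives (17).

By (9), $|\Delta k_t|\le\frac12(c_ta^2k_t+G_t/t)$. Summing (21) for $f=k$, and using (17), gives (18) and (19).

For $f=k^{(l)}$, Eqs. (6) and (9) bound the absolute value of the bracket by
$$
C\epsilon_r^l\big[c_ta^2(k_t+G_t)+G_t/t\big].
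$$
Multiplying by $\chi$ and summing over $r<t\le s$ gives (20). ■

In particular, (18) implies $\mathbf E[\pi_sk_s]\le CM^{-1/2}$.

We use two orderings. In the *natural* ordering, sensor $j$ has time $r_j$. The *ordering of sensor $i$* lists $N_i$ first and then the other sensors $j<i$, each group in increasing order. It is compatible because the architecture is transitive. Once $N_i$ has been listed, the time and the state are
$$
s_i=m+u_i,\qquad U_i=x+\sum_{j\in N_i}\xi_j .
$$
By transitivity, sensor $i$ knows $U_i$.

**Lemma III.6.** *Use the ordering of sensor $i$, and let $s=s_i$. If $\tilde a\in[-\epsilon_r,\epsilon_r]$ is a function of $(Y_j)_{j\in N_i}$, then*
$$
\begin{aligned}
\mathbf E\big[\pi_rk_r(T_i)(\tilde a+T_i/r)^2\big]={}&\mathbf E\big[\pi_sk_s(U_i)(\tilde a+U_i/s)^2\big]\\
&+\Big(\frac1r-\frac1s\Big)k_M(x)+O\big(\epsilon_r^2(\Lambda+\eta)\big).
\end{aligned}
$$

*Proof:* We have the identity
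$$
k_t(y)(\tilde a+y/t)^2=\tilde a^2k_t-2\tilde ak_t'+k_t''+k_t/t .
$$
Use it at $t=r$, and apply (20) to each term. Up to the stated error, the result is
$$
\mathbf E\big[\pi_s(\tilde a^2k_s-2\tilde ak_s'+k_s''+k_s/r)\big].
$$
Now use the identity at $t=s$, followed by (18). ■

### D. Proof of Proposition III.2

*Upper bound.* Fix a threshold strategy and a sensor $i$. For $j<i$, let $t_{ij}$ be the time of sensor $j$ in the ordering of sensor $i$. In both orderings, give sensor $j$ the weight
$$
c_{ij}=\min\{r_j,t_{ij}\}^{-1/4}.
$$
Each integer above $r=r_i$ equals $\min\{r_j,t_{ij}\}$ for at most two values of $j$. Since $\epsilon_t$ decreases,
$$
\sum_{j<i}c_{ij}\epsilon_{r_j}^2\le2\sum_{t>r}t^{-5/4}\log t\le Cr^{-1/4}\log r. \tag{22}
$$

Let $\Lambda_0$ be the loss in the natural ordering, and $\Lambda$ the loss in the ordering of sensor $i$. The final discount $\pi_r$ and the final state $T_i$ are the same in the two orderings. Applying (18) to the first and (19) to the second, we obtain
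$$
\Lambda\le3\Lambda_0+C\eta .
$$
To bound $\Lambda_0$, split its terms according to whether $T_j$ is central. If it is, then $a_j^2\le C(\omega(a_j+T_j/r_j)+\epsilon_{r_j}^2)$, by (8). If it is not, then $k_{r_j}\le G_{r_j}$, and (17) applies. Together with (22), this gives
$$
\Lambda\le C\sum_{j<i}c_{ij}R_j+C\eta\log r. \tag{23}
$$

Let $\tilde a$ be the point of $[-\epsilon_r,\epsilon_r]$ nearest to $a_i$. If $T_i$ is central, then $-T_i/r$ lies in this interval, so
$$
\omega(a_i+T_i/r)\ge\omega(\tilde a+T_i/r)\ge\lambda(\tilde a+T_i/r)^2-C\epsilon_r^3 .
$$
Otherwise, (5) gives $k_r(T_i)(\tilde a+T_i/r)^2\le4\epsilon_r^2G_r(T_i)$. Using $\pi_r\le1$, (17), and (18), we get
$$
R_i\ge\lambda\,\mathbf E\big[\pi_rk_r(T_i)(\tilde a+T_i/r)^2\big]-C\epsilon_r^2\eta .
$$
Lemma III.6 and (23) now yield
$$
R_i+C_3\epsilon_{r_i}^2\sum_{j<i}c_{ij}R_j\ \ge\ \lambda\Big(\frac1{r_i}-\frac1{s_i}\Big)k_M(x)-\frac{C\log^2r_i}{r_i^{5/4}\sqrt M}. \tag{24}
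$$

We combine these inequalities using
$$
w_j=r_j^{-1/4}+C_3\sum_{i>j}\epsilon_{r_i}^2c_{ij}.
$$
Since $c_{ij}\le r_i^{-1/4}$, we have $w_j\le Cm^{-1/4}\log m\le1$ for large $m$. Interchanging sums and using (22) shows that $\sum_jw_j/r_j\le C$.

Multiply (24) by $1-w_i$, and sum over $i$. The coefficient of $R_j$ on the left is at most $1-r_j^{-1/4}$. Hence
$$
\sum_j(1-r_j^{-1/4})R_j\ge\lambda k_M(x)\sum_i\Big(\frac1{r_i}-\frac1{s_i}\Big)-CM^{-1/2}.
$$
Substitution in (14) gives
$$
\mathbf E\,\Phi_m(T_{n+1})\le\Phi_M(x)+\lambda k_M(x)\sum_i\frac1{s_i}+CM^{-1/2}. \tag{25}
$$

*Lower bound.* Let sensor $i$ compute, from the messages it hears, any $\hat U_i$ with $|\hat U_i-U_i|\le1$. Here we could take $\hat U_i=U_i$; the tolerance is used in Section IV. Set
$$
a_i=\text{the point of }[-\epsilon_{s_i},\epsilon_{s_i}]\text{ nearest to }-\hat U_i/s_i . \tag{26}
$$
This is a feasible control for large $m$. In a compatible ordering, the time of sensor $j$ is at most $s_j$. Therefore $|a_{(t)}|\le\epsilon_t$, and in particular (15) applies.

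Use the ordering of sensor $i$, with $c_t=t^{-1/4}$. Then
$$
\Lambda\le C\eta\log r,\qquad \pi_r\ge1-Cr^{-1/4}\log r\ge\tfrac12 .
$$
With $s=s_i$, Eqs. (5) and (26) give
$$
k_s(U_i)(a_i+U_i/s)^2\le2k_s(U_i)/s^2+2G_s(U_i)/s .
$$
Lemma III.6, with $\tilde a=a_i$, together with (17) and (18), now implies
$$
\mathbf E\big[k_{r_i}(T_i)(a_i+T_i/r_i)^2\big]\le\Big(\frac1{r_i}-\frac1{s_i}\Big)k_M(x)+\frac{C\log^2r_i}{r_i^{5/4}\sqrt M}.
$$
By (15), this strategy satisfies
$$
\mathbf E\,(\Phi_m-G_m)(T_{n+1})\ge\Phi_M(x)+\lambda k_M(x)\sum_i\frac1{s_i}-CM^{-1/2}. \tag{27}
$$

*Removing the smoothing.* We now fix $m$. The value of a threshold strategy is $\mathbf E\,g(x_0+\sum_i\xi_i)$, where
$$
g(y)=(1-e^{-\sigma_*y})^+,\qquad x_0=(nD_*-\tau)/\sigma_* .
$$
For a large constant $A$ and all $y$,
$$
(\Phi_m-G_m)(y-A)\le g(y)\le\Phi_m(y+A).
$$
The right inequality follows from $1-\Phi_m(y)\le e^{-\sigma_*y+\sigma_*^2m/2}$. The left one holds because $\Phi_m-G_m$ is negative far to the left, is everywhere at most $1-G_m$, and $G_m$ decays only polynomially.

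Apply (25) with $x=x_0+A$, and (27) with $x=x_0-A$. Note that
$$
0\le I(\mathcal N)-\sum_i1/s_i\le m\sum_iu_i^{-2}\le2m .
$$
Using Lemma II.3 and $I(\mathcal N)\le1+\log n$, we obtain
$$
W(\tau)=\Phi_n(x_0)+\lambda I(\mathcal N)k_n(x_0)+O(n^{-1/2})=\Phi_n\big(x_0+\lambda I(\mathcal N)\big)+O(n^{-1/2}).
$$
Since $\sigma_*\lambda=\kappa$, this is the proposition. ■

## IV. DISCUSSION, EXTENSIONS, AND OPEN PROBLEMS

Assumption II.1 remains in force. Define the *gain* of an architecture as the optimal missed detection probability of the star divided by its own. We have shown that a transitive architecture has gain $\Theta(e^{\kappa I(\mathcal N)})$. A large gain thus requires sensors that hear almost everything: if every sensor misses a fixed fraction of the messages, the gain is bounded.

The following architectures are all transitive.

| Architecture | Sharing index | Gain |
|---|---|---|
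| Two-stage daisy chain, any split | at most $2$ | $\Theta(1)$ |
| Square grid, each sensor hearing its lower left quadrant | at most $4$ | $\Theta(1)$ |
| Best daisy chain with at most $K$ stages | $K(1-n^{-1/K})+O(1)$ | $\Theta\big(e^{\kappa K(1-n^{-1/K})}\big)$ |
| Delay $1\le h\le n$: $N_i=\{1,\dots,i-h\}$ | $\log(n/h)+O(1)$ | $\Theta\big((n/h)^\kappa\big)$ |
| Full sharing | $\log n+O(1)$ | $\Theta(n^\kappa)$ |

For the grid, there are $2j+1$ sensors at maximum-norm distance $j$ from the upper right corner, and each has $u_i\ge j\sqrt n$. Summing gives the stated bound.

In the third row, each stage hears all earlier stages. If $v_j$ sensors lie in stages $j,\dots,K$, and $v_{K+1}=1$, then
$$
I=\frac1{v_K}+\sum_{j=1}^K\Big(1-\frac{v_{j+1}}{v_j}\Big)\le1+K(1-n^{-1/K}),
$$
by the arithmetic-geometric mean inequality. This bound increases with $K$. For a matching design, let $f(y)$ be the smallest number of the form $n^{j/K}$, $j=1,\dots,K$, that is at least $y$. Number the sensors $l=1,\dots,n$ from the end, and group them by $f(l)$. Then
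$$
I\ge\sum_{l=1}^n\frac1{f(l)}\ge\int_1^n\frac{dy}{f(y)}=K(1-n^{-1/K}).
$$
Consequently, order $\log n$ stages are necessary and sufficient to gain a power of $n$. Order $\log^2n$ stages are necessary and sufficient to come within a constant factor of full sharing.

Any architecture can be emulated by its transitive closure. Theorem III.1 therefore bounds the missed detection probability from below for every acyclic architecture, and none has gain above $O(n^\kappa)$. This largest gain is equivalent to adding about $(\kappa/D_*)\log n$ sensors to the star.

Without transitivity, a message can also signal what its sender has heard, a possibility familiar from Witsenhausen's example [15]. The sharing index can then greatly understate the gain.

**Proposition IV.1.** *Let Assumption II.1 hold with $p_*\ne1/2$, as in the logistic model. Divide the sensors into consecutive blocks of size $h=\lceil A\log^2n\rceil$, the last possibly smaller, and let each sensor hear only the preceding block. If the constant $A$ is large enough, the gain is $\Theta((n/h)^\kappa)$, although $I(\mathcal N)\le2$ for large $n$.*

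*Proof:* The bound on $I(\mathcal N)$ follows from $u_i\ge n-h$. The transitive closure is a daisy chain with index $\log(n/h)+O(1)$.

Consider the strategy (26) for the closure, with $\hat U_i$ obtained by rounding each $\xi_j$ to a multiple of $1/n$. For large $m$, all parameters $p_i$ lie in a small interval around $p_*$ that is bounded away from $1/2$. The increments are then bounded, so $\hat U_i$ takes $O(n^2)$ values and has a description of $O(\log n)$ binary digits. It is common to a block. Its value in the next block is determined by its current value and the current threshold bits.

Assign each digit to an equal share of the sensors in a block, up to rounding. These sensors transmit their threshold bits plus the digit, modulo two. Under $H_0$, Hoeffding's inequality shows that a majority vote recovers the digit with error probability at most $n^{-2}$, when $A$ is large. Having recovered the digits, the next block can recover the threshold bits and update $\hat U_i$.

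With $\mathbf P_0$-probability at least $1-1/n$, all controls therefore agree with those of the closure. Complementing a bit as a function of earlier messages does not change its conditional likelihood ratio. Hence $S$ also agrees on this event, and the values (3) differ by at most $1/n$. Thus Proposition III.2 holds for this architecture with the index of its closure, and the proof of Theorem III.1 applies unchanged. ■

Several questions remain. For a general acyclic architecture, the gain should depend on how much information the links can relay, and we do not know what replaces the sharing index. Assumption II.1 excludes finite observation alphabets, as well as models with tied or degenerate optimal thresholds. The results of [10] suggest that ties can produce much larger gains. Finally, our argument uses a fresh observation for each message. It does not cover the two-message architecture of [3]–[5], in which a sensor quantizes the same observation twice.
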